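# Active Partitions in Strong Partitioning for Nonconvex QCQPs: Counterexamples and Short Proofs of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Kannan, Nagarajan, and Deka on strong partitioning for quadratically-constrained quadratic programs (QCQPs). It asserts that, for almost every partition, the piecewise McCormick relaxation either attains the optimal value of the QCQP or has a unique optimal binary solution. This assertion is false, so it cannot be proved at its stated strength: on a box-constrained instance with four variables, it fails at *every* partition. We give short, elementary proofs of two corrected versions. The first covers every instance and weakens the first alternative. The second obtains uniqueness outright for almost every linear cost vector. We also show that the gradient formula which the assertion was meant to justify holds almost everywhere without any uniqueness.

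**Key words:** Nonconvex QCQPs; Piecewise McCormick Relaxations; Strong Partitioning; Generic Uniqueness; Sensitivity Analysis.

## 1. Introduction

Pooling networks and power grids give rise to nonconvex QCQPs that must be solved many times over. Partitioning algorithms bound such a problem from below by cutting each variable's domain into subintervals and solving a mixed-integer relaxation. In this relaxation, a binary matrix $Y$ selects one subinterval per variable. The resulting bound $\underline v(P)$ on the optimal value $v^*$ depends on the matrix $P$ of partitioning points.

Kannan et al. (2025) propose *strong partitioning*, which maximizes $\underline v(P)$ over $P$ using generalized gradients. Their gradient formulas assume that the optimal $Y$ is unique. Their main theorem supports this assumption by asserting that, for almost every $P$, either $\underline v(P)=v^*$ or the optimal $Y$ is unique.

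**Proposed approach.** We first disprove this assertion, even for QCQPs with a unique global minimizer (Examples 1 and 2). We then repair it in two ways.

- For *every* instance and almost every $P$, each variable either has a unique optimal subinterval or has partitioning points that locally do not affect the bound (Theorem 1).
- For *almost every* linear cost vector, the assertion is true, and the alternative $\underline v(P)=v^*$ can be deleted from it (Theorem 2).

Each proof combines Fubini's theorem with a basic property of the McCormick inequalities. Theorem 1 uses that they weaken as a subinterval grows, and Theorem 2 uses that they are exact at its endpoints. Neither needs linear programming (LP) bases or polynomial equations. Separately, Theorem 3 shows that ties do not harm the gradient computation outside a null set.

Section 2 discusses earlier work, and Section 3 defines the relaxation. Section 4 contains the counterexamples and the theorems. Section 5 lists open questions.

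**Notation.** The $i$th row of a matrix $P$ is $P_i$, and $[n]:=\{1,\dots,n\}$. A set is *null* if its Lebesgue measure is zero. A minimum over the empty set is $+\infty$.

## 2. Related work

### 2.1. Choosing partitioning points

Nagarajan et al. (2019) refine partitions adaptively around solutions of the relaxation. Kannan et al. (2025) instead optimize the partitioning points, and Meng et al. (2026) learn how many points each variable should receive. We know of no other proof of the uniqueness assertion and of no earlier correction. Two ideas from the argument of Kannan et al. reappear below: exactness at partitioning points, in Lemma 1(c), and the rational dependence of basic solutions on $P$, in Theorem 3.

### 2.2. Generic uniqueness and sensitivity

It is classical that almost every linear function has a unique minimizer on a compact convex set (see Bolte et al. 2009, Proposition 7). Cox (2018) studies almost sure uniqueness without convexity. Uniqueness of the continuous solution does not settle our question, because a minimizer located at a partitioning point belongs to two subintervals. Our proof of Theorem 2 borrows the device of varying one cost coefficient at a time from the isolation lemma of Mulmuley et al. (1987), and varies one partitioning point as well.

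Freund (1985) differentiates the value of an LP with respect to its matrix. Bolte et al. (2026) show that, for semialgebraic programs satisfying a constraint qualification, the Lagrangian formula gives the gradient of the value function almost everywhere without uniqueness. Theorem 3 is an elementary counterpart for a finite family of LPs, and it needs no constraint qualification.

## 3. Partitioning-based bounds for QCQPs

We use the setting of Kannan et al. (2025). A feasible QCQP is given in the lifted form

$$
v^*:=\min_{(x,W)\in\mathcal F}\ (r^0)^{\mathsf T}x+\langle Q^0,W\rangle
\quad\text{s.t.}\quad W_{ij}=x_ix_j\ \ \forall (i,j)\in\mathcal B,\qquad W_{kk}=x_k^2\ \ \forall k\in\mathcal Q .
$$

Here $\mathcal B$ and $\mathcal Q$ index the bilinear and square terms, and we discard the entries of the symmetric matrix $W$ that correspond to no term. The polyhedron $\mathcal F$ is defined by $x\in[0,1]^n$ and the linearized constraints. Let $\mathcal{NC}$ index the variables that occur in some term.

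Fix $d\ge1$. The set $\mathcal P_d$ consists of the matrices $P$ with rows

$$0=P_{i1}\le P_{i2}\le\dots\le P_{i(d+2)}=1,\qquad i\in\mathcal{NC}.$$

We call $P_{i2},\dots,P_{i(d+1)}$ the *free* points. Measures and derivatives on $\mathcal P_d$ refer to these coordinates.

Let $\mathcal Y$ be the set of binary $|\mathcal{NC}|\times(d+1)$ matrices with exactly one 1 in each row. If $Y_{il}=1$, then $Y$ *selects* the subinterval $[a_i,b_i]:=[P_{il},P_{i(l+1)}]$ for $x_i$. Let $\mathcal Z(P,Y)$ be the set of $(x,W)\in\mathcal F$ that satisfy, for all $i\in\mathcal{NC}$, $(i,j)\in\mathcal B$, and $k\in\mathcal Q$ respectively,

$$a_i\le x_i\le b_i, \tag{1}$$

$$
\begin{aligned}
W_{ij}-x_ix_j&\ge-\min\{(x_i-a_i)(x_j-a_j),\ (b_i-x_i)(b_j-x_j)\},\\
W_{ij}-x_ix_j&\le\phantom{-}\min\{(x_i-a_i)(b_j-x_j),\ (b_i-x_i)(x_j-a_j)\},
\end{aligned} \tag{2}
$$

$$-\min_{\alpha\in\mathcal A_k}(x_k-\alpha)^2\ \le\ W_{kk}-x_k^2\ \le\ (x_k-a_k)(b_k-x_k). \tag{3}$$

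After expansion, these are linear inequalities in $(x,W)$. Constraints (2) are those of McCormick (1976). With (1), they describe the convex hull of the four points of the graph of $x_ix_j$ above the corners of the selected rectangle (Al-Khayyal and Falk 1983). Constraints (3) are the tangents to $x_k^2$ at a finite set $\mathcal A_k\subset[0,1]$ and its secant over $[a_k,b_k]$. Thus

$$
\underline v(P):=\min_{Y\in\mathcal Y}v(P,Y),\qquad
v(P,Y):=\min_{(x,W)\in\mathcal Z(P,Y)}(r^0)^{\mathsf T}x+\langle Q^0,W\rangle \tag{PMR-OA}
$$

is the relaxation of Kannan et al. with its convex-combination variables projected out. A *$Y$-solution* is a $Y\in\mathcal Y$ with $v(P,Y)=\underline v(P)$. Given (1), exact products satisfy (2) and (3), so $\underline v(P)\le v^*<\infty$.

Kannan et al. require $\mathcal A_k$ to contain the entries of $P_k$ and leave any further tangent points unspecified. In our theorems, **the further points, if any, are fixed independently of $P$**. This convention is vacuous for bilinear programs, and the counterexamples do not use it.

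## 4. Uniqueness of active partitions

The assertion under study is the following.

**Claim** (Kannan et al. 2025, Section 4.1, Theorem 3). *For almost every $P\in\mathcal P_d$, either $\underline v(P)=v^*$, or (PMR-OA) has a unique $Y$-solution, or both.*

Our first example violates both alternatives for all $d\ge1$ and all $P\in\mathcal P_d$.

**Example 1.** The problem

$$\min_{x\in[0,1]^4}\ x_1x_2+(x_3-x_4)^2$$

has $v^*=0$. Its relaxation minimizes $W_{12}+(W_{33}-2W_{34}+W_{44})$ and splits into independent blocks for $(x_1,x_2)$ and $(x_3,x_4)$.

In the first block, (2) gives $W_{12}\ge x_1x_2-(x_1-a_1)(x_2-a_2)\ge0$. The value $0$ is attained by $x_1=W_{12}=0$ with any $x_2$. Hence each of the $d+1$ choices of the row $Y_2$ occurs in a $Y$-solution.

In the second block, choose $t\in(0,1)$ that is not an entry of $P_3$ or $P_4$. Set $x_3=x_4=t$ and $W_{33}=W_{44}=t^2$. The upper bound in (2) is then some $\delta>0$, so $W_{34}=t^2+\delta$ is feasible. Hence $\underline v(P)\le-2\delta<v^*$.

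For a purely bilinear counterexample, replace $(x_3-x_4)^2$ by $x_3x_4-x_3x_5$ and add the constraint $x_4=x_5$. The same argument applies with $x_3=x_4=x_5=t$ away from all partitioning points, $W_{34}=t^2$, and $W_{35}=t^2+\delta$.

The failure persists with a single partitioned variable and a unique global minimizer.

**Example 2.** Consider

$$\min_{x\in[0,1]^2}\ x_2\quad\text{s.t.}\quad x_2\ge x_1-x_1^2-\tfrac16,\qquad \tfrac14\le x_1\le\tfrac23 .$$

The strictly concave function $x_1-x_1^2-\frac16$ equals $\frac1{48}$ at $\frac14$ and $\frac1{18}$ at $\frac23$. So $(\frac14,\frac1{48})$ is the unique minimizer, and $v^*=\frac1{48}$.

Suppose all $d$ free points lie in $[\frac13,\frac12]$, as they do on a set of positive measure. Then

$$(x_1,x_2,W_{11})=(\tfrac14,0,\tfrac1{12})\qquad\text{and}\qquad(x_1,x_2,W_{11})=(\tfrac23,0,\tfrac12)$$

are feasible for the first and last subinterval, respectively. Indeed, both satisfy $x_1-W_{11}-\frac16=0$, and their errors $W_{11}-x_1^2$ obey (3):

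$$0<\tfrac1{48}\le\tfrac14\big(P_{12}-\tfrac14\big),\qquad 0<\tfrac1{18}\le\big(\tfrac23-P_{1(d+1)}\big)\tfrac13 .$$

Therefore $\underline v(P)=0<v^*$, and there are at least two $Y$-solutions.

The published argument fails where it infers, from two different optimal $x$-components, that the corresponding functions $v(\cdot,Y)$ and $v(\cdot,Y')$ differ. In Example 2, both functions vanish on a common open set.

### 4.1. Correcting the claim

We begin with three properties that can be read off from (1)–(3).

**Lemma 1.** *Let $P,\tilde P\in\mathcal P_d$ and $Y\in\mathcal Y$.*

*(a) The value $v(P,Y)$ is lower semicontinuous, and hence Borel, as a function of $(r^0,P)$.*

*(b) If each subinterval that $Y$ selects under $P$ is contained in the one it selects under $\tilde P$, then $v(\tilde P,Y)\le v(P,Y)$.*

*(c) Suppose $(x,W)\in\mathcal Z(P,Y)$ and $x_i$ is an entry of $P_i$. If $\tilde P$ differs from $P$ only in row $i$, then $(x,W)\in\mathcal Z(\tilde P,\tilde Y)$ for some $\tilde Y\in\mathcal Y$.*

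*Proof.* (a) The set $\{(P,x,W):(x,W)\in\mathcal Z(P,Y)\}$ is compact, and the objective is continuous in $(r^0,x,W)$.

(b) Every bound in (1)–(3) weakens when the subintervals grow. For the lower bound in (3), note that a partitioning point nearest to $x_k$ is $a_k$ or $b_k$, and that the other tangent points are fixed.

(c) Here $x_i\in\{a_i,b_i\}$, so (2) and (3) force every term involving $x_i$ to equal its exact product. Exact products are feasible for any subinterval containing $x_i$. Let $\tilde Y_i$ select such a subinterval of $\tilde P_i$, and keep the other rows of $Y$. The remaining constraints are unchanged. ∎

The first alternative in the Claim says that the bound has reached its largest possible value. Our first correction replaces this with a local statement about each variable, and it covers every instance.

**Theorem 1.** *For almost every $P\in\mathcal P_d$, each $i\in\mathcal{NC}$ satisfies one or both of the following:*

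1. *With the other rows held fixed, $\underline v$ is constant on a neighborhood of $P_i$.*
2. *All $Y$-solutions of (PMR-OA) have the same $i$th row.*

*Proof.* Fix $i$ and $Y,Y'\in\mathcal Y$ with $Y_{il}=Y'_{il'}=1$ and $l<l'$. Let $E\neq0$ be the direction that moves the free endpoints of the $l$th subinterval of $x_i$ outward, and those of the $l'$th inward, at unit speed. No other point moves. This is consistent, since a shared endpoint moves to the right under both rules.

By Lemma 1(b), $v(\cdot,Y)$ is nonincreasing along $E$ and $v(\cdot,Y')$ is nondecreasing. Hence the Borel set

$$C:=\{P\in\mathcal P_d: v(P,Y)=v(P,Y')\}$$

meets each line parallel to $E$ in an interval, on which both functions are constant. The Borel set

$$N:=C\setminus\bigcup_{k\ge1}\big((C+E/k)\cap(C-E/k)\big)$$

contains only endpoints of these intervals, so it is null by Fubini's theorem.

If $P\in C\setminus N$, then $P\pm\varepsilon E\in C$ for some $\varepsilon>0$. Move the free points in row $i$ by at most $\varepsilon$ each, staying in $\mathcal P_d$. Each of the two subintervals remains nested between its versions at $P-\varepsilon E$ and $P+\varepsilon E$. By Lemma 1(b), neither $v(\cdot,Y)$ nor $v(\cdot,Y')$ changes.

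Now take $P$ outside the finitely many sets $N$, and suppose statement 2 fails for $i$. Every $Y$-solution then differs in row $i$ from some other $Y$-solution, so its value is locally constant in $P_i$. By Lemma 1(a), the value of every nonoptimal $Y$ stays above $\underline v(P)$ near $P$. This gives statement 1. ∎

Our second correction recovers the conclusion of the Claim in a stronger form. It excludes a null set of linear costs, and Examples 1 and 2 show that some costs must be excluded.

**Theorem 2.** *Fix all problem data except $\rho:=(r^0_i)_{i\in\mathcal{NC}}$. For almost every $\rho$, problem (PMR-OA) has a unique $Y$-solution for almost every $P\in\mathcal P_d$.*

*Proof.* Fix distinct $Y,Y'\in\mathcal Y$, labeled so that $Y_{il}=Y'_{il'}=1$ for some $i$ and some $l<l'$. Let $T$ be the set of $(\rho,P)$ at which both are $Y$-solutions. It is Borel by Lemma 1(a). Since $\mathcal Y$ is finite, Fubini's theorem reduces the proof to showing that $T$ is null.

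Freeze all coordinates except $s:=r^0_i$ and the free point $p:=P_{i(l+1)}$. Note that $Y$ forces $x_i\le p$, while $Y'$ forces $x_i\ge p$. Write the bound as $\underline v(s,p)$, and set

$$T_p:=\{s:(s,p)\in T\},\qquad g(s):=\sup\{\underline v(s,q):P_{il}\le q\le P_{i(l+2)}\}.$$

Suppose $s<s'$ both lie in $T_p$. Choose $(x,W)\in\mathcal Z(P,Y)$ optimal for $s$, and $(x',W')\in\mathcal Z(P,Y')$ optimal for $s'$. Evaluating each point at the other cost gives

$$(s'-s)\,p\ \le\ (s'-s)\,x_i'\ \le\ \underline v(s',p)-\underline v(s,p)\ \le\ (s'-s)\,x_i\ \le\ (s'-s)\,p .$$

Equality holds throughout, so $x_i=x'_i=p$. By Lemma 1(c), both points remain feasible for the relaxation wherever $p$ is moved. Hence $\underline v(s,p)=g(s)$ and $\underline v(s',p)=g(s')$, and so

$$p=\frac{g(s')-g(s)}{s'-s}.$$

Thus any two points of $T_p$ determine $p$. The sets $T_p$ for distinct values of $p$ therefore share at most one point, so only countably many of them can have positive measure. By Fubini's theorem, every $(s,p)$-section of $T$ is null, and hence so is $T$. ∎

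In particular, an arbitrarily small random perturbation of $\rho$, drawn from a density, makes the Claim true with probability one.

### 4.2. Computing a gradient without uniqueness

Kannan et al. use the Claim to justify differentiating $\underline v$ through the LP of a $Y$-solution. This procedure is valid almost everywhere on every instance, with no perturbation. Write that LP in standard form,

$$v(P,Y)=\min\{c^{\mathsf T}z: A_Y(P)z=h_Y(P),\ z\ge0\}, \tag{4}$$

where $A_Y$ and $h_Y$ are polynomial in $P$ and the feasible set is bounded. Adding slack variables to the description of $\mathcal Z(P,Y)$ gives such a form, as does the convex-combination formulation of Kannan et al. The dual of (4) maximizes $-h_Y(P)^{\mathsf T}\pi$ subject to $c+A_Y(P)^{\mathsf T}\pi\ge0$.

**Theorem 3.** *For almost every $P\in\mathcal P_d$, the function $\underline v$ is smooth near $P$. Moreover, every $Y$-solution $Y$ and every primal-dual optimal pair $(z^*,\pi^*)$ of (4) satisfy, for each free point $P_{ij}$,*

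$$\frac{\partial\underline v}{\partial P_{ij}}(P)=(\pi^*)^{\mathsf T}\Big(\frac{\partial A_Y}{\partial P_{ij}}(P)\,z^*-\frac{\partial h_Y}{\partial P_{ij}}(P)\Big).$$

*Proof.* Take any $Y\in\mathcal Y$ and any square submatrix $(A_Y)_{IJ}$, possibly empty, whose determinant is not identically zero. These define a rational vector function $z(\cdot)$ by $z_J=(A_Y)_{IJ}^{-1}(h_Y)_I$, with zeros outside $J$. Call it a *candidate* for $Y$. At any $P$, each vertex of the feasible set of (4) is the value of a candidate.

Consider the following finite list of rational functions:

- the determinants above;
- the entries of $z$ and of $A_Yz-h_Y$, for each $Y$ and each candidate $z$ for $Y$;
- the differences $c^{\mathsf T}z-c^{\mathsf T}z'$ between any two candidates.

Remove from $\mathcal P_d$ its boundary, together with the zeros of the numerators and denominators of those listed functions that are not identically zero. The removed set is null. Near any remaining $P$, each listed function has constant sign in $\{-,0,+\}$. These signs determine which candidates are feasible, which are optimal for (PMR-OA), and what their supports are.

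Let $Y$ be a $Y$-solution at such a $P$, and let $z^*$ be an optimal vertex. Then $z^*=z(P)$ for a candidate that stays optimal, with the same support, near $P$. In particular, $\underline v=c^{\mathsf T}z$ is smooth there.

Write $\partial$ for $\partial/\partial P_{ij}$ at $P$. By complementary slackness, $c+A_Y^{\mathsf T}\pi^*$ vanishes on the support of $z^*$, which contains the support of $\partial z$. Combining this with the derivative of $A_Yz=h_Y$ gives

$$\partial\underline v=c^{\mathsf T}\partial z=-(\pi^*)^{\mathsf T}A_Y\,\partial z=(\pi^*)^{\mathsf T}\big((\partial A_Y)z^*-\partial h_Y\big).$$

The last expression is affine in $z^*$. The identity therefore extends from the optimal vertices to their convex hull, which is the whole optimal set. ∎

## 5. Future work

Like the original Claim, our results say nothing about an exceptional null set of partitions. That set can contain the maximizers of $\underline v$, as it does in Example 1 of Kannan et al. (2025). It would be useful to know when the formula of Theorem 3 still gives a Clarke generalized gradient at such points. A second question is which rules for moving the additional tangent points with $P$ preserve Theorem 1, since Lemma 1(b) can then fail.
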